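# Weak Pareto Solution Sets of Strongly Regular Polynomial Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Hu and Fang proved that a strongly regular polynomial vector optimization problem whose objective is bounded from below has a nonempty compact set of weak Pareto efficient solutions. We show that on a semi-algebraic constraint set nothing more can be said about this set, except that it is semi-algebraic. Every nonempty compact semi-algebraic set $S\subset\mathbf R^n$ is the weak Pareto solution set of such a problem on $\mathbf R^n$ itself, with no constraints and no additional variables. If $S$ has an interior point, then $2n+2$ objectives suffice. If it is also the solution set of a system of non-strict polynomial inequalities, then $n+3$ objectives suffice, however many inequalities there are. Every $n$-dimensional polytope requires at least $n+1$ objectives.

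## 1 Introduction

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of $\mathbf R^n$, and $B_R$ for the closed ball of radius $R$ about the origin. For $a,b\in\mathbf R^s$, the relation $a<b$ means that $a_i<b_i$ for all $i$. Let $K\subseteq\mathbf R^n$ be nonempty and closed, and let $f=(f_1,\dots,f_s)$ have non-constant polynomial components. Consider
$$\mathrm{PVOP}(K,f):\qquad \mathbf R^s_+\text{-}\operatorname{Min}_{x\in K}f(x).$$
A point $x\in K$ is a *weak Pareto efficient solution* if no $y\in K$ satisfies $f(y)<f(x)$. These points form the set $SOL^w(K,f)$.

Hieu [2] obtained a Frank–Wolfe type theorem for $s=1$ from a regularity condition on the leading term of the objective. Kim et al. [3] derived the existence of Pareto solutions from Palais–Smale type conditions. Liu et al. [1] introduced weak and strong regularity for vector problems. They showed that $SOL^w(K,f)$ is nonempty and compact when the problem is strongly regular and $f$ is bounded from below on $K$. Further existence theorems were given by Liu [4] under relative regularity and by Jiao et al. [5] under nondegeneracy at infinity. For convex polynomial data, Hieu [6] proved a connectedness result.

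We ask how far the conclusion of [1] can be strengthened without convexity. This amounts to asking which sets occur as $SOL^w(K,f)$ for a fixed $K$, such as $K=\mathbf R^n$. For one objective on $\mathbf R^n$ only algebraic sets occur, and regularity excludes some of those (Example 3.1). The related inverse problem for polynomial images of $\mathbf R^n$ also has many obstructions [7]. We know of no earlier characterization of the weak Pareto sets of regular problems. Our results are as follows.

- On every closed $K$, every nonempty compact semi-algebraic subset of $K$ is the weak Pareto solution set of a strongly regular problem whose objective is bounded from below. If $K$ is semi-algebraic, no other set is (Theorem 3.1).
- For such a subset with an interior point, $2n+2$ objectives suffice. If it is also basic closed, $n+3$ suffice (Corollary 4.1). By comparison, describing a basic closed set can take $n(n+1)/2$ inequalities [9, 10].
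- For $K=\mathbf R^n$, neither count can be lowered below $n+1$, even if regularity is dropped (Theorem 4.2).

Section 2 collects the tools. Section 3 characterizes the solution sets. Section 4 treats the number of objectives, and Section 5 lists what remains open.

## 2 Preliminaries

The *asymptotic cone* $K_\infty$ consists of all limits of sequences $x_k/t_k$ with $x_k\in K$ and $t_k\to+\infty$. The *leading term* $p^\infty$ of a polynomial $p$ is its homogeneous part of highest degree. It is *positive definite* if $p^\infty(v)>0$ for all $v\ne0$. Put $f^\infty=(f_1^\infty,\dots,f_s^\infty)$.

**Definition 2.1** ([1]) $\mathrm{PVOP}(K,f)$ is *strongly regular* if $SOL^w(K_\infty,f^\infty)$ is bounded.

**Lemma 2.1** ([1, Corollary 5.3]) *A strongly regular problem whose objective is bounded from below on $K$ has a nonempty compact set $SOL^w(K,f)$.*

Let $Z$ be a real algebraic set. A subset of $Z$ is *basic open* if it has the form $\{x\in Z:g_1(x)>0,\dots,g_r(x)>0\}$ with polynomials $g_i$. It is *basic closed* if it has this form with $\ge$ in place of $>$. We use the elementary properties of semi-algebraic sets in [8], together with the following results.

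**Lemma 2.2**

(i) (Finiteness theorem [8, Theorem 2.7.2]) *Every open semi-algebraic subset of $\mathbf R^n$ is a finite union of basic open sets.*

(ii) (Bröcker–Scheiderer [9, 10]; see [8, §§6.5, 10.4]) *If $\dim Z=m\ge1$, then every basic open subset of $Z$ can be defined by $m$ inequalities, and every basic closed subset by $m(m+1)/2$ inequalities.*

(iii) (Łojasiewicz [8, Corollary 2.6.7]) *Let $p,q$ be continuous semi-algebraic functions on a compact semi-algebraic set, with $p^{-1}(0)\subseteq q^{-1}(0)$. For every sufficiently large integer $\nu$ there is $c>0$ with $|q|^\nu\le c|p|$.*

By (i), for every compact semi-algebraic $S\subset\mathbf R^n$ there are nonzero polynomials $g_{ji}$ with
$$\mathbf R^n\setminus S=\bigcup_{j=1}^kU_j,\qquad U_j=\{x:g_{j1}(x)>0,\dots,g_{jr}(x)>0\}.\tag{1}$$

**Definition 2.2** A vector polynomial $f$ *realizes* a nonempty set $S\subset\mathbf R^n$ if:

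- **(R1)** each $f_i$ is non-constant and has a positive definite leading term;
- **(R2)** for every $x\notin S$ there is $y\in S$ with $f(y)<f(x)$;
- **(R3)** there are no $x,y\in S$ with $f(y)<f(x)$.

These conditions are preserved by invertible affine changes of variables.

**Lemma 2.3** *Suppose that $f$ realizes $S$, and let $K\supseteq S$ be closed. Then $\mathrm{PVOP}(K,f)$ is strongly regular, $f$ is bounded from below, and $SOL^w(K,f)=S$.*

*Proof* By (R1), each $f_i$ is coercive and $SOL^w(K_\infty,f^\infty)=\{0\}$. By (R2), $SOL^w(K,f)\subseteq S$. Suppose that $f(y)<f(x)$ with $x\in S$ and $y\in K$. By (R2) we may replace $y$ by a point of $S$, which contradicts (R3). ∎

## 3 Characterization of the Solution Sets

In this section $S$ is a nonempty compact semi-algebraic set and $Z$ is its Zariski closure in $\mathbf R^n$, so that $\dim Z=\dim S$. We fix a polynomial $P\ge0$ whose zero set is $Z$. If $Z=\mathbf R^n$, then $P=0$.

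### 3.1 The case of dimension at most one

**Proposition 3.1** *If $\dim S=0$, then $S$ is realized by one objective. If $\dim S=1$, then $S$ is realized by two objectives.*

*Proof* For finite $S$ take $\prod_{b\in S}\|x-b\|^2$. Let $\dim S=1$. We first construct a non-constant polynomial $g$ such that $-g^\infty$ is positive definite and
$$g(S)=[0,1],\qquad g<0\ \text{ on }Z\setminus S.\tag{2}$$

By Lemma 2.2(ii), each $Z\cap U_j$ is defined in $Z$ by one strict inequality. Hence $S$ is basic closed in $Z$. The same lemma gives $S=\{x\in Z:g_0(x)\ge0\}$ for some polynomial $g_0$.

Let $Z'$ be the union of the irreducible components of $Z$ on which $g_0$ is not identically zero. Add to $g_0$ a nonnegative polynomial with zero set $Z'$. The description of $S$ remains valid, and $g_0$ now has finitely many zeros on $Z$. Let $S_0$ be an infinite connected component of $S$. After multiplying $g_0$ by the squared distance to a point of $S_0$, we may assume that the finite set $X=Z\cap g_0^{-1}(0)$ meets $S_0$.

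By Lemma 2.2(iii), for a large $\nu$ and then a small $\varepsilon>0$, the polynomial
$$g_1=g_0-\varepsilon\prod_{b\in X}\|x-b\|^{2\nu}$$
has the same sign as $g_0$ on $Z$, and $-g_1^\infty$ is positive definite. Choose $a\in S_0\setminus X$ and $R>\operatorname{diam}S$, and put
$$g=g_1\cdot\bigl(1+(R^2-\|x-a\|^2)^2\bigr)^M.$$
The expression in brackets has its unique maximum over $S$ at $a$, and $S\setminus S_0$ is compact. So for large $M$ the maximum of $g$ over $S$ is attained in $S_0$. Since $g$ also has a zero in $S_0$, a positive multiple of $g$ satisfies (2).

Now take $f=\bigl(g^{2N}+P,\ (g-1)^{2N}+P\bigr)$. Condition (R1) holds for large $N$, and (R3) follows from (2). Given $x\notin S$, choose $y\in S$ such that $g(y)$ is the point of $[0,1]$ nearest to $g(x)$. By (2), either $g(x)\notin[0,1]$ or $P(x)>0$. In both cases $f(y)<f(x)$. ∎

The next example shows that the second objective can be necessary even for an algebraic curve.

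**Example 3.1** Let $S=\{x\in\mathbf R^2:x_1^2+x_2^4=1\}$, and suppose that $S$ is the set of minimizers of a polynomial $p$ on $\mathbf R^2$. Then $p-\min p$ is divisible by the irreducible polynomial $x_1^2+x_2^4-1$. Thus the nonnegative form $p^\infty$ vanishes on the $x_1$-axis, and the problem is not regular.

### 3.2 The case of dimension at least two

The idea is to reserve a small algebraic subset $C$ of $S$. Each $U_j$ will be dominated from its own part of $C$.

**Proposition 3.2** *If $\dim S\ge2$ and (1) holds, then $S$ is realized by $2kr+4$ objectives.*

*Proof* **Step 1: coordinates.** Let $m=\dim S$. Stratify $Z$ compatibly with $S$ and with the signs of the $g_{ji}$ [8, §9.1]. Some $m$-dimensional stratum lies in $S$, and it is open in $Z$. Let $C$ be the intersection of $Z$ with a small sphere about a point of this stratum. Then $C$ is an algebraic subset of the stratum and a nonempty manifold of dimension $m-1\ge1$.

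Move a point of $C$ to the origin and dilate. We may then assume that:

- $\|y\|^2$ takes every value in $[0,1]$ on $C$;
- every $x\in Z$ with $\|x\|^2\le2$ belongs to $S$;
- each $g_{ji}$ has constant sign, possibly zero, on $Z\cap B_1$.

Fix $R\ge2$ with $\|x\|^2\le R$ on $S$, and a polynomial $\Delta\ge0$ with zero set $C$. Put $h_{ji}=\Delta g_{ji}$ if $g_{ji}\ge0$ on $Z\cap B_1$, and $h_{ji}=(\|x\|^2-1)\Delta g_{ji}$ otherwise. Then $h_{ji}\ge0$ on $Z\cap B_1$.

Apply Lemma 2.2(iii) to $P$ and $\max\{-h_{ji},0\}$ on $B_1$. It gives an odd $\nu$ such that, for all small $\varepsilon>0$, the polynomials $z_{ji}=\varepsilon h_{ji}^\nu$ have the following properties.

- **(Z1)** $z_{ji}=0$ on $C$, $z_{ji}\ge0$ on $S\cap B_1$, and $-P/2\le z_{ji}\le1$ on $B_1$.
- **(Z2)** If $x\in Z\cap U_j$, then $z_{ji}(x)>0$ for all $i$.
- **(Z3)** If $x\in S$ and $\|x\|\ge1$, then for each $j$ there is $i$ with $z_{ji}(x)\le0$.

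**Step 2: polynomials in one variable.** Let
$$\varphi(u)=(u-5)^2,\qquad\psi(u)=3u^4-8u^3-90u^2.$$
We have $\psi'(u)=12(u+3)u(u-5)$ and $\psi(3)<\psi(-3)$. This gives three facts.

- **(F1)** If $|u|\le3$ and $u'\le0$, then $\varphi(u')<\varphi(u)$ and $\psi(u')<\psi(u)$ cannot both hold.
- **(F2)** If $u'=\max\{u,-3\}$, then $\varphi(u')\le\varphi(u)$ and $\psi(u')\le\psi(u)$.
- **(F3)** There is $c>0$ such that $\varphi(u)-\varphi(u')$ and $\psi(u)-\psi(u')$ are at least $c(1+u^2)$ whenever $u\le3$ and $4\le u'\le5$.

Choose disjoint closed intervals $E_0,\dots,E_k\subset(0,\frac13)$ of positive length. There are polynomials $u_0,\dots,u_k$ of arbitrarily large degree such that:

- **(a)** $u_j\le3$ on $[\frac13,\infty)$ and $u_j\ge-3$ on $[\frac13,R]$, for all $j$;
- **(b)** $u_0\le-1$ on $[\frac13,\infty)$, while for $j\ge1$ we have $u_j\ge1$ on $[\frac13,1]$ and $u_j\le-1$ on $[2,\infty)$;
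- **(c)** $\min_ju_j\le0$ on $[0,\frac13]$;
- **(d)** $u_j(E_j)\supseteq[-3,-1]$, and $u_l(E_j)\subseteq[4,5]$ for $l\ne j$.

To obtain them, start with continuous functions. On $[\frac13,\infty)$ let $u_0=-2$. For $j\ge1$, let $u_j$ equal $2$ on $[\frac13,1]$, equal $-2$ on $[2,\infty)$, and be affine in between. On $E_j$, let $u_j$ run from $-4$ to $-\frac12$ and let the other functions equal $\frac92$. Fill the gaps so that $\min_ju_j\le-\frac12$ throughout, by lowering the next negative function before raising the previous one. Approximate these functions within $\frac18$ on $[0,R+2]$ by polynomials. Finally subtract $(t/(R+1))^M$ with $M$ large.

Take each $\deg u_j$ larger than the degrees of $P$ and of all $z_{li}$. Then decrease $\varepsilon$ so that
$$|z_{ji}(x)|<c\bigl(1+u_j(\|x\|^2)^2\bigr),\qquad x\in\mathbf R^n.\tag{3}$$

**Step 3: the objectives.** Write $t=\|x\|^2$ and put $z_{0i}=0$. The components of $f$ are
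$$t^N+P,\qquad (t-\tfrac13)^{2N}+P,\tag{4}$$
together with the following *group $j$*, for $j=0,\dots,k$:
$$\varphi(u_j(t))+z_{ji}+P,\qquad\psi(u_j(t))+z_{ji}+P,\qquad i=1,\dots,r.$$
Group $0$ has only two distinct members, so there are $2kr+4$ objectives. For large $N$, every leading term is a positive multiple of a power of $\|x\|^2$. This gives (R1).

**Step 4: proof of (R2).** Let $x\notin S$. If $t\le1$, then $P(x)>0$. Choose $y\in C$ with $\|y\|^2=t$. By (Z1), each objective at $x$ exceeds its value at $y$ by at least $P(x)/2$.

Let $t>1$. If $x\notin Z$, put $j=0$. If $x\in Z$, then $t>2$, and we choose $j$ with $x\in U_j$. In both cases $u_j(t)\le-1$ and $z_{ji}(x)+P(x)>0$ for all $i$. By (d), there is $y\in C$ with
$$t':=\|y\|^2\in E_j,\qquad u_j(t')=\max\{u_j(t),-3\}.$$
The objectives (4) are smaller at $y$ than at $x$. The same holds for group $j$ by (F2), and for every other group by (a), (d), (F3) and (3).

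**Step 5: proof of (R3).** Suppose that $x,y\in S$ and $f(y)<f(x)$. Put $t=\|x\|^2$ and $t'=\|y\|^2$. Since $P=0$ on $S$, the objectives (4) force $t>\frac13$. Hence $|u_j(t)|\le3$ for all $j$.

Applying (F1) to group $0$ gives $u_0(t')>0$. By (b) and (c), we have $t'<\frac13$ and $u_j(t')\le0$ for some $j\ge1$. By (Z1), $z_{ji}(y)\ge0$ for all $i$.

If $t\ge1$, choose $i$ as in (Z3). The two corresponding objectives contradict (F1). If $t<1$, then $1\le u_j(t)\le3$, and so
$$\varphi(u_j(t))+z_{j1}(x)\le17<25\le\varphi(u_j(t'))+z_{j1}(y).$$
This is again a contradiction. ∎

We can now state the converse of Lemma 2.1.

**Theorem 3.1** *Let $K\subseteq\mathbf R^n$ be nonempty and closed, and let $S\subseteq K$. Consider the statements:*

(i) *$S$ is nonempty, compact and semi-algebraic;*

(ii) *$S=SOL^w(K,f)$ for some vector polynomial $f$, bounded from below on $K$, such that $\mathrm{PVOP}(K,f)$ is strongly regular.*

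*Then (i) implies (ii), with $f$ depending only on $S$. If $K$ is semi-algebraic, in particular if $K=\mathbf R^n$, the two statements are equivalent.*

*Proof* The first claim follows from Propositions 3.1 and 3.2 and Lemma 2.3. The converse follows from Lemma 2.1 and the Tarski–Seidenberg theorem. ∎

## 4 The Number of Objectives

Proposition 3.2 uses new objectives for every $U_j$. When $S$ has an interior point, the same objectives can serve all the $U_j$. We place small copies of a neighbourhood of $S$ inside $S$, and make the $j$-th copy dominate the points of $U_j$ near $S$. Along the boundary of $S$ this requires exact identities between values of the objectives, which approximation alone cannot provide. These identities must also be compatible with (R1).

### 4.1 An interpolation lemma

Let $n\ge2$ and write $x=(x',x_n)$. Congruences are taken in $\mathbf R[x]$.

**Lemma 4.1** *Let $G\ge0$ be a polynomial of degree $d\ge2$ in which $x_n^d$ has coefficient $1$. Let $k\ge1$ and $R_0>0$. Then there are $R_1>R_0$ and polynomial maps $\rho_1,\dots,\rho_k:\mathbf R^n\to\mathbf R^n$ such that, with $\rho_0=\mathrm{id}$ and $G_j=G\circ\rho_j$, the following hold.*

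(i) *For $j\ge1$, the image of $\rho_j$ contains $B_{R_0}$, and $\|\rho_j\|<R_1$ at every real zero of $G_j$. The sets $\rho_j^{-1}(B_{2R_1})$, $j\ge1$, are disjoint compact subsets of $B_{1/2}$. The real zero sets of $G_0,\dots,G_k$ are pairwise disjoint.*

(ii) *There is a polynomial $W$, positive on $\mathbf R^n$, such that for any polynomials $p_0,\dots,p_k$ some polynomial $F$ satisfies*
$$F\equiv(Wp_j)\circ\rho_j\pmod{G_j},\qquad j=0,\dots,k.$$

(iii) *There is a non-constant polynomial $\tau$ with positive definite leading term such that $\tau\equiv\tau\circ\rho_j\pmod{G_j}$ for all $j$.*

*Proof* Choose $M\ge1$ such that, for real $x'$, the complex roots of $G(x',\cdot)$ have modulus at most $M(1+\|x'\|)$, and those of $G^\infty(x',\cdot)$ have modulus at most $M\|x'\|$. Choose distinct $a_1,\dots,a_k\in(-\frac14,\frac14)$, none of which is the real part of a root of $G(0,\cdot)$.

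By continuity of roots, there is $\delta>0$ such that $|\operatorname{Re}\xi-a_j|\ge\delta$ whenever $\|x'\|\le\delta$ and $G(x',\xi)=0$. Put $L=M(1+1/\delta)+1$. For $\|x'\|\ge\delta$, every root satisfies $|\xi|\le(L-1)\|x'\|$. Hence, for all real $x'$,
$$G(x',\xi)=0\quad\Longrightarrow\quad\bigl|\xi-(a_j\pm\mathrm iL\|x'\|)\bigr|\ge\delta.\tag{5}$$
Let $T=L^2R_0^2+R_0$. For a small $\varepsilon>0$ define
$$\rho_j(y)=\Bigl(\frac{y'}\varepsilon,\ \frac{L^2\|y'\|^2+(y_n-a_j)^2}{\varepsilon^2}-T\Bigr),\qquad j=1,\dots,k.$$

(i) The image of $\rho_j$ is $\{x:x_n\ge L^2\|x'\|^2-T\}$, which contains $B_{R_0}$. The zeros of $G$ in this image satisfy $x_n\le M(1+\|x'\|)$. So their norms are less than some $R_1>R_0$ that does not depend on $\varepsilon$. As $\varepsilon\to0$, the set $\rho_j^{-1}(B_{2R_1})$ shrinks to the point $(0,a_j)$.

It remains to separate the zero sets. We prove the stronger claim that, for small $\varepsilon$ and every real $y'$, no two of the polynomials $G_j(y',\cdot)$ have a common complex root.

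Let $G_j(y',\zeta)=0$ with $j\ge1$, and put $b=L\|y'\|$. The root bound for $G(y'/\varepsilon,\cdot)$ gives
$$|(\zeta-a_j)^2+b^2|\le(T+M)\,\varepsilon(\varepsilon+b).$$
Let $\lambda$ be the distance from $\zeta$ to the nearer of the points $a_j\pm\mathrm ib$. The distance to the other is at least $\max\{\lambda,b\}$. Thus $\lambda(\lambda+b)\le2(T+M)\varepsilon(\varepsilon+b)$, and so $\lambda\le2(T+M)\varepsilon$. Since the $a_j$ are distinct, this estimate and (5) prove the claim. Fix such an $\varepsilon$.

(ii) For $j\ge1$, the form $G_j^\infty$ is a positive multiple of $(L^2\|x'\|^2+x_n^2)^d$. Thus every $G_j$ has a constant leading coefficient as a polynomial in $x_n$. By the claim, for $j\ne l$ the resultant $A_{jl}=\operatorname{Res}_{x_n}(G_j,G_l)\in\mathbf R[x']$ has no real zero. It lies in the ideal $(G_j,G_l)$, so $A_{jl}\equiv V_{jl}G_l\pmod{G_j}$ for some polynomial $V_{jl}$. Put
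$$A=\prod_{j<l}A_{jl}^2,\qquad I_j=\frac{A}{\prod_{l\ne j}A_{jl}}\prod_{l\ne j}V_{jl}G_l.$$
Then $I_j\equiv A\pmod{G_j}$, and $I_j\equiv0\pmod{G_l}$ for $l\ne j$.

Let $W(x)=A(x')A(\varepsilon x')$. Every $W\circ\rho_j$ is divisible by $A$, because $W\circ\rho_j=A(x'/\varepsilon)A(x')$ for $j\ge1$. We may therefore take
$$F=\sum_{j=0}^kI_j\,\frac{(Wp_j)\circ\rho_j}{A}.$$

(iii) Let $H=G_1\cdots G_k$, $D=\deg H$ and $Q=\operatorname{Res}_{x_n}(G,H)$. The resultant of the homogenizations of $G$ and $H$ is a form of degree $dD$ in the ideal that they generate. Hence $\deg Q\le dD$, and $Q\equiv UG\pmod H$ for some $U$ with $\deg U\le dD-d$. The part of $Q$ of degree $dD$ is $\operatorname{Res}_{x_n}(G^\infty,H^\infty)$. It is nonzero at every real $x'\ne0$, since $L>M$.

The numbers $d$ and $D$ are even. Define the polynomials $\tau_0=Q(x')^2Q(\varepsilon x')^2$ and
$$\tau=\tau_0+UG\,Q(x')\bigl(Q(x'/\varepsilon)^2-Q(\varepsilon x')^2\bigr)+\Lambda\,GH\,\|x\|^{4dD-d-D}.$$
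Then $\tau\equiv\tau_0\pmod G$ and $\tau\equiv Q(x')^2Q(x'/\varepsilon)^2\pmod H$. Consequently, for $j\ge1$,
$$\tau\circ\rho_j\equiv\tau_0\circ\rho_j\equiv\tau\pmod{G_j}.$$

We have $\deg\tau\le4dD$. Consider the part of $\tau$ of degree $4dD$ on the unit sphere. Where $G^\infty(v)=0$, we have $v'\ne0$, and this part equals $\tau_0^\infty(v)>0$. Everywhere else the coefficient of $\Lambda$ is positive. By compactness, $\tau^\infty$ is positive definite for large $\Lambda$. ∎

### 4.2 The upper bound

The construction starts from squared distances to the vertices of a simplex. Their efficient set is the simplex, a classical fact going back to Kuhn [11].

**Theorem 4.1** *Let $S\subset\mathbf R^n$ be a compact semi-algebraic set with an interior point, and suppose that (1) holds. Then $S$ is realized by at most $n+r+2$ objectives, whatever the value of $k$.*

*Proof* By Proposition 3.1 we may assume that $n\ge2$.

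**Step 1: preparation.** After a translation and a dilation, $B_2\subseteq S$ and no $g_{ji}$ has a zero in $B_2$. Choose $R>2$ with $S\subseteq B_R$. Append one more set to (1) and renumber, so that $U_1,\dots,U_{k-1}$ already cover $\mathbf R^n\setminus S$ and
$$g_{k1}=\dots=g_{kr}=\|x\|^2-R^2.$$
Let $G=\prod_{j,i}g_{ji}^2$. After a rotation of the coordinates and multiplication by a positive constant, $G$ satisfies the hypothesis of Lemma 4.1. It is positive on $B_2$.

Let $v_1,\dots,v_{n+1}$ be the vertices of a simplex whose interior contains $B_{R+1}$. Put $v_{n+i}=v_{n+1}$ for $i=1,\dots,r$. For $\alpha=1,\dots,n+r$ define
$$q_\alpha(x)=\|x-v_\alpha\|^2,\qquad \Delta_\alpha(w,x)=q_\alpha(w)-q_\alpha(x).$$
There is $\mu>0$ such that, for all $x\in S$, $w\in\mathbf R^n$, $c\ge0$ and $i$,
$$\max\{\Delta_1(w,x),\dots,\Delta_n(w,x),\ \Delta_{n+i}(w,x)+c\}\ge\mu(\|w-x\|+c).\tag{6}$$

To see this, put $h=w-x$. The entries of the maximum are bounded from below by the linear forms $2\langle h,x-v_\alpha\rangle$ for $\alpha\le n$, and $2\langle h,x-v_{n+1}\rangle+c$. Weighted by the barycentric coordinates of $x$, these forms add up to a positive multiple of $c$. If none of them is positive, then $c=0$ and all of them vanish, so $h=0$. Homogeneity in $(h,c)$ and compactness of $S$ now give (6).

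Choose $R_0>R+2$ such that
$$q_\alpha(w)\ge q_\alpha(y)+3\qquad\text{whenever }\|w\|\ge R_0,\ \|y\|\le1.\tag{7}$$
Apply Lemma 4.1. Put $\Pi=G_0\cdots G_k$, and $D_j=\rho_j^{-1}(B_{R_1})$ for $j\ge1$. Define
$$\gamma_{j,n+i}=\theta Wg_{ji},\qquad 
\gamma_{j\alpha}=\begin{cases}0,&j<k,\\ \theta Wg_{k1},&j=k,\end{cases}\quad(\alpha\le n).$$
Here $\theta>0$ is so small that, on $B_{2R_1}$, each $\gamma_{j\alpha}$ has absolute value at most $1$ and Lipschitz constant at most $\mu/2$. Since $g_{ji}$ divides $G$, there is $c_0>0$ with
$$G\le c_0|\gamma_{j,n+i}|\quad\text{on }B_{2R_1},\qquad\text{for all }j,i.\tag{8}$$
Scale $\tau$ so that $|\tau|\le\frac12$ on $B_{2R_1}$. Choose $R_2\ge2R_1$ such that $\tau(x)\ge\|x\|$ outside $B_{R_2}$.

**Step 2: the objectives.** Let $\eta\in(0,1)$ be small. The constants implied by $O(\cdot)$ below depend only on the data of Step 1.

Since $W>0$, the Weierstrass theorem in the $C^1$ norm gives polynomials $b_\alpha$, divisible by $W$, with $\|b_\alpha-q_\alpha\|_{C^1(B_{R_2})}<\eta$. Let $\chi:\mathbf R^n\to[0,1]$ be smooth, equal to $1$ on $B_{R_1}$, and supported in $B_{2R_1}$. Put $\chi_j=\chi\circ\rho_j$ and
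$$m_\alpha=\Bigl(1-\sum_{j=1}^k\chi_j\Bigr)b_\alpha+\sum_{j=1}^k\chi_j\cdot\bigl((b_\alpha-\gamma_{j\alpha})\circ\rho_j\bigr).$$
By Lemma 4.1(ii), there is a polynomial $F_\alpha$ with
$$F_\alpha\equiv b_\alpha\pmod{G_0},\qquad F_\alpha\equiv(b_\alpha-\gamma_{j\alpha})\circ\rho_j\pmod{G_j}\quad(j\ge1).$$

Near a real zero of $G_j$, the function $m_\alpha$ equals the right-hand side of the $j$-th congruence, and $\Pi/G_j$ does not vanish. Hence $(m_\alpha-F_\alpha)/\Pi$ extends to a smooth function on $\mathbf R^n$. Approximate it by a polynomial, multiply by $\Pi$ and add $F_\alpha$. The result is a *polynomial* of the form $m_\alpha+\Pi e_\alpha$, where $e_\alpha$ is smooth and $\|e_\alpha\|_{C^1(B_{R_2})}<\eta$. Define
$$f_\alpha=m_\alpha+\Pi e_\alpha+\tau^{2N}\quad(\alpha\le n+r),\qquad f_{n+r+1}=\|x\|^2,\qquad f_{n+r+2}=(\|x\|^2-1)^2.$$

Take $N$ so large that (R1) holds and:

- $f_\alpha\ge q_\alpha$ outside $B_{R_2}$, for $\alpha\le n+r$;
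- $\|\tau^{2N}\|_{C^1(B_{2R_1})}<\eta$;
- $|\tau^{2N}-\tau^{2N}\circ\rho_j|\le\eta G_j$ on $D_j$.

The last requirement can be met because its left-hand side is at most $2N\,2^{1-2N}|\tau-\tau\circ\rho_j|$, and $G_j$ divides $\tau-\tau\circ\rho_j$.

From now on $\alpha\le n+r$. We record three estimates.

- **(E1)** Outside $B_{1/2}$, the function $f_\alpha$ equals $b_\alpha+\Pi e_\alpha+\tau^{2N}$. The latter function is within $O(\eta)$ of $q_\alpha$ in $C^1(B_{2R_1})$.
- **(E2)** $f_\alpha\ge q_\alpha-O(\eta)$ outside $\bigcup_jD_j$.
- **(E3)** If $1\le\|x\|\le R_1$, $y\in D_j$ and $w=\rho_j(y)$, then
$$f_\alpha(y)-f_\alpha(x)=\Delta_\alpha(w,x)-\gamma_{j\alpha}(w)+O(\eta)\bigl(\|w-x\|+G(x)\bigr).$$

Estimate (E1) is immediate. For (E2), only points $y\notin D_j$ with $\chi_j(y)>0$ need attention. At these points (7) gives $(b_\alpha-\gamma_{j\alpha})(\rho_j(y))\ge q_\alpha(y)$. For (E3), put $\tilde q_\alpha=b_\alpha+\tau^{2N}$. Then
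$$f_\alpha(x)=\tilde q_\alpha(x)+O(\eta)G(x),\qquad f_\alpha(y)=\tilde q_\alpha(w)-\gamma_{j\alpha}(w)+O(\eta)G(w).$$
It remains to note that $\tilde q_\alpha-q_\alpha$ is $O(\eta)$-Lipschitz on $B_{R_1}$, and that $G$ is Lipschitz there.

**Step 3: proof of (R3).** Suppose that $x,y\in S$ and $f(y)<f(x)$. The last two objectives force $\|x\|>1$.

First let $y\notin\bigcup_jD_j$. Then
$$f_\alpha(y)-f_\alpha(x)\ge\Delta_\alpha(y,x)-O(\eta)\|y-x\|.$$
If $\|y\|>\frac12$, this follows from (E1). Otherwise it follows from (E1), (E2) and $\|y-x\|\ge\frac12$. For small $\eta$ it contradicts (6) with $c=0$.

Now let $y\in D_j$ and $w=\rho_j(y)$. Since $x\notin U_j$, there is $i$ with $c:=-\gamma_{j,n+i}(x)\ge0$. Also $\gamma_{j\alpha}(x)\le0$ for $\alpha\le n$. By (E3), (6), (8) and the Lipschitz bound on the $\gamma_{j\alpha}$,
$$\max_\alpha\bigl(f_\alpha(y)-f_\alpha(x)\bigr)\ge\bigl(\tfrac\mu2-O(\eta)\bigr)\bigl(\|w-x\|+c\bigr)\ge0$$
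for small $\eta$. This is a contradiction.

**Step 4: proof of (R2).** Let $x\notin S$, so that $\|x\|>2$. Every $y\in B_1$ lies in $S$ and is strictly better than $x$ in the last two objectives. It therefore suffices to find $y\in B_1$ with $f_\alpha(y)<f_\alpha(x)$ for all $\alpha\le n+r$.

If $\|x\|\ge R_0$, any $y$ with $\|y\|=1$ will do, by (7), (E1) and (E2).

If $R+1\le\|x\|\le R_0$, choose $y\in D_k$ with $\rho_k(y)=x$. On this shell $\gamma_{k\alpha}$ has a positive lower bound. So (E3) gives $f_\alpha(y)-f_\alpha(x)=-\gamma_{k\alpha}(x)+O(\eta)<0$.

Finally let $\|x\|\le R+1$. Choose $j<k$ with $x\in U_j$, and put $\sigma=\min_i\gamma_{j,n+i}(x)\in(0,1]$. Let $e$ be the outer unit normal of the facet with vertices $v_1,\dots,v_n$. There is $\beta>0$, independent of $x$, with $\langle e,v_\alpha-x\rangle\ge\beta$ for $\alpha\le n$. Put $w=x+\kappa\sigma e$. For a small $\kappa\in(0,1)$, independent of $x$ and $\eta$, we have
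$$\Delta_\alpha(w,x)\le-\kappa\beta\sigma\quad(\alpha\le n),\qquad \Delta_{n+i}(w,x)-\gamma_{j,n+i}(w)\le-\sigma/2\quad(i\le r).$$
Since $w\in B_{R_0}$, there is $y\in D_j$ with $\rho_j(y)=w$. By (8), the error term in (E3) is $O(\eta)\sigma$. Hence $f_\alpha(y)<f_\alpha(x)$ for small $\eta$.

All the conditions imposed on $\eta$ are independent of $x$ and $y$, so one choice of $\eta$ meets them all. ∎

**Corollary 4.1** *A compact semi-algebraic set $S\subset\mathbf R^n$ with an interior point is realized by at most $2n+2$ objectives. If $S$ is also basic closed, it is realized by at most $n+3$ objectives.*

*Proof* By Lemma 2.2(ii) we can take $r=n$ in (1). If $S=\{x:h_1(x)\ge0,\dots,h_k(x)\ge0\}$, we can take $r=1$ and $g_{j1}=-h_j$. ∎

### 4.3 The lower bound

The following bound needs no regularity assumption.

**Theorem 4.2** *Let $f=(f_1,\dots,f_s)$ be a vector polynomial. If $S=SOL^w(\mathbf R^n,f)$ is a polytope of dimension $m\ge1$, then $s\ge m+1$.*

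*Proof* Suppose that $s\le m$. Call a face $\Sigma$ of $S$, possibly $S$ itself, *deficient* if the restriction of $f$ to $\operatorname{aff}\Sigma$ has rank less than $\dim\Sigma$ everywhere.

At each point of $S$, the differentials of the $f_i$ along $\operatorname{aff}S$ are linearly dependent, since otherwise some direction would decrease all the objectives. The relevant minors are polynomials, so they vanish on all of $\operatorname{aff}S$. Thus $S$ is deficient.

Let $\Sigma$ be a deficient face of least dimension $l\ge1$, and put $Y=\operatorname{aff}\Sigma$. Note that $\Sigma=S\cap Y$, and that $S$ is a union of fibres of $f$. If $l=1$, then $f$ is constant on the line $Y$. This gives $Y\subseteq S$, which is impossible.

Let $l\ge2$. Linear algebra over the field of rational functions on $Y$ gives a nonzero polynomial vector field $V$ on $Y$ that annihilates every $f_i$. We may assume that its components have no common factor. The map $f$ is constant along integral curves of $V$. Hence the local flow of $V$ preserves $\Sigma$ in both directions of time.

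Let $\Sigma'$ be a facet of $\Sigma$. By this invariance, $V$ is tangent to $\Sigma'$ on its relative interior. Being polynomial, it is tangent to $\operatorname{aff}\Sigma'$ at every point of that hyperplane. It does not vanish identically there, because the equation of the hyperplane would then divide all its components. So $\Sigma'$ is deficient, contrary to the choice of $\Sigma$. ∎

**Remark 4.1** For a simplex the bound is attained by the squared distances to its vertices. Now consider the least number of objectives that suffices, on $K=\mathbf R^n$, for all compact basic closed sets with an interior point. By Corollary 4.1 and Theorem 4.2 it lies between $n+1$ and $n+3$. For all compact semi-algebraic sets with an interior point it lies between $n+1$ and $2n+2$. Both statements hold whether or not strong regularity is required.

## 5 Conclusion

On a semi-algebraic constraint set, the weak Pareto solution sets of strongly regular problems with objectives bounded from below are exactly the nonempty compact semi-algebraic subsets. The description of this set in the Frank–Wolfe type theorem of [1] therefore admits no further general restriction. For sets with an interior point, the worst-case number of objectives grows linearly with $n$. For basic closed sets with an interior point, it is determined up to two objectives.

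We have not closed the gaps in Remark 4.1, and we have no linear bound for general sets of dimension between $2$ and $n-1$. Our constructions give no bounds on the degrees. They also do not prescribe the Pareto efficient solution set, or the unbounded solution sets that can occur under weak regularity.
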